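# A Complete Axiomatization of Probabilistic Relevance Relations over Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**—Geiger and Heckerman call two variables unrelated if they remain independent however each of the other variables is restricted to a set of its values. We study the conditional form of this notion, for variables with finite domains, and determine its laws. Six axioms characterize exactly the relations that arise from probability distributions. For strictly positive distributions, one unrelatedness statement follows from others if and only if it does so for separation in undirected graphs. However, the relations that arise from strictly positive distributions cannot be characterized by rules of bounded size, even if disjunctions are allowed. Deciding whether a list of relatedness and unrelatedness judgments is consistent is NP-complete in general. It is NEXP-complete if the distribution must be strictly positive, or strictly positive and binary.

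**Index Terms**—Axiomatization, Bayesian networks, conditional independence, graph separation, relevance.

## I. INTRODUCTION

Graphical models are often built from judgments of the form "once $Z$ is known, $X$ has no bearing on $Y$." Such judgments should be checked for consistency, and their consequences should be drawn, before any numbers are assessed. Pearl and Paz [14], [15] proposed to read them as conditional independence statements, and it was conjectured that a few axioms would capture their logic. Complete axioms were found for special kinds of statements [4], [5]. In general, however, there is no finite axiomatization [19], and the implication problem is undecidable [8], [9].

Geiger and Heckerman [3] argued for a different reading of "has no bearing on." Let $a$ and $b$ be independent fair bits, and let $c=(a,b)$. Then $a$ and $b$ are independent both when $c$ is known and when it is unknown. Yet they are connected in every Bayesian network of the distribution, and learning only that $c\in\{00,11\}$ makes them dependent. Two variables are therefore called *unrelated* in [3] only if they stay independent under all partial observations of this kind. It is proved there that, for strictly positive binary distributions, two variables are unrelated exactly when they are disconnected in a minimal Bayesian network. The same is conjectured for all distributions.

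That equivalence concerns unconditional judgments. Once we condition, a single graph no longer suffices. Consider four variables with values in $\{0,1\}$ and

$$p(x,u,y,c)\ \propto\ \exp\{xuc+uy(1-c)\}. \tag{1}$$

Given $c$, the variable $x$ is related to $u$ (when $c=1$), and $u$ is related to $y$ (when $c=0$), but $x$ is unrelated to $y$. Which laws, then, does conditional relatedness obey? We give three answers, all for finite domains.

1. Six axioms are necessary and sufficient for a relation to be the conditional unrelatedness relation of some distribution (Theorem 3). Thus the finite characterization that does not exist for conditional independence exists for this notion of relevance.
2. For strictly positive distributions, a set of unrelatedness statements implies another such statement exactly when the implication holds for separation in undirected graphs (Theorem 6). Despite (1), reasoning with graphs is sound and complete for these implications.
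3. When relatedness may be asserted as well, positivity makes the logic much harder. No rules of bounded size characterize the relations of strictly positive distributions (Theorem 8), and the consistency problem rises from NP-complete to NEXP-complete (Theorem 9).

The closest earlier work concerns *stable*, or *ascending*, independence, which is independence that persists when more variables are observed exactly [11], [13], [20]. This is the conditional form of the first definition that was considered, and rejected, in [3]. Niepert, Van Gucht, and Gyssens [13] axiomatized its implication problem and proved it coNP-complete. Our first five axioms, and their description by families of sets, come from that theory. The sixth axiom fails for stable independence, as the example $c=(a,b)$ shows. The contribution of Theorem 3 is that these six axioms are exactly the laws of relatedness. We know of no earlier counterpart to the results for strictly positive distributions. Makowski [10] obtained a similar complexity lower bound for a different problem, namely ordinary conditional independence with bounded domains and no positivity requirement.

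As a first step we need the conjecture of [3], and we include a short proof (Theorem 1). Its algebraic core is known. It is a factorization criterion for multilinear polynomials, used by Shpilka and Volkovich [18], which also underlies a lemma of Popescu and Rohrlich on entangled states [1], [17].

Section II gives the definitions, and Section III expresses conditional relatedness through connectedness. Section IV presents the axioms. Section V proves the equivalence with graph separation, and Section VI gives the negative results. The complexity bounds are proved in the Appendix.

## II. CONDITIONAL RELATEDNESS

Let $U$ be a finite set of variables, each variable $v$ having a finite domain $d(v)$, and let $p$ be a joint distribution of $U$. Lowercase letters denote variables, uppercase letters denote sets of variables, and $\mathbf z$ denotes a value of the set $Z$. We write $v$ for $\{v\}$. A *statement* is a triple $(X,Y\mid Z)$ of disjoint subsets of $U$ with $X$ and $Y$ nonempty. A *relation* is a set of statements.

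A *context* on a set $W$ is an event of the form "$v\in E_v$ for all $v\in W$," where $E_v\subseteq d(v)$. The choice $E_v=d(v)$ leaves $v$ unobserved, and a one-element set $E_v$ fixes its value.

*Definition:* $X$ and $Y$ are *unrelated given* $Z$, written $I_p(X,Y\mid Z)$, if they are independent under $p(\cdot\mid \mathbf z,E)$ for every value $\mathbf z$ of $Z$ and every context $E$ on $U\setminus(X\cup Y\cup Z)$ with $p(\mathbf z,E)>0$. Otherwise they are *related given* $Z$. We call $I_p$ the *irrelevance relation* of $p$, and say that $p$ *satisfies* the statements in $I_p$.

For two single variables and $Z=\emptyset$, this is the definition of [3]. An undirected graph on $U$ *satisfies* $(X,Y\mid Z)$ if every path from $X$ to $Y$ meets $Z$.

A distribution *splits* over a partition $\{S,T\}$ of its variables if $S$ and $T$ are independent. Conditioning on a context preserves a split, because both the distribution and the indicator of the context factor over $\{S,T\}$.

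If a distribution splits over two partitions, the cells of their common refinement are mutually independent. Hence there is a finest partition into mutually independent sets, whose cells we call *components*. By [3, Theorem 4], they are the node sets of the maximal connected components of every minimal Bayesian network. A distribution with a single component is *connected*.

## III. RELATEDNESS IN TERMS OF CONNECTEDNESS

*Theorem 1:* $I_p(X,Y\mid Z)$ holds if and only if, for every $\mathbf z$ with $p(\mathbf z)>0$, no component of $p(\cdot\mid\mathbf z)$ meets both $X$ and $Y$.

*Proof:* Treating each $\mathbf z$ separately, we may assume that $Z=\emptyset$. If no component meets both sets, then $p$ has a split with $X$ and $Y$ on different sides. Every context preserves this split, so $X$ and $Y$ are unrelated.

For the converse, regard $X$ as one variable $x$ and $Y$ as one variable $y$. Give each variable $v$ a vector of indeterminates $t_v=(t_{v,i})_{i\in d(v)}$, and put

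$$F=\sum_{\omega}p(\omega)\prod_v t_{v,\omega_v}.$$

Write $F=F(t_x,t_y,t)$, where $t$ collects the remaining vectors. With new vectors $t_x'$ and $t_y'$, let

$$\Delta=F(t_x,t_y,t)F(t_x',t_y',t)-F(t_x,t_y',t)F(t_x',t_y,t).$$

If $t$ consists of the indicator vectors of a context $E$, then $F(\cdot,\cdot,t)$ is the bilinear form of the table $p(x,y,E)$. This table has rank at most one, so $\Delta=0$ for that $t$.

Now $\Delta$ is a quadratic form in each vector of $t$. A quadratic form that vanishes at all unit vectors, and at all sums of two distinct unit vectors, is zero. Applying this to one vector at a time shows that $\Delta$ is the zero polynomial.

Since $F$ is nonzero and homogeneous of degree one in each $t_v$, each $t_v$ occurs in exactly one irreducible factor of $F$, and that factor is linear in it. Let $Q$ be the factor containing $t_x$. Because $\Delta=0$, it divides $F(t_x,t_y',t)$ or $F(t_x',t_y,t)$. The second polynomial is free of $t_x$, so $Q$ divides the first and is therefore free of $t_y$.

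Let $S$ be the set of variables whose vectors occur in $Q$. Comparing coefficients in $F=Q\cdot(F/Q)$ expresses $p$ as a function of $S$ times a function of its complement. Thus $p$ has a split that separates $x$ from $y$. $\square$

*Definition:* A set $H\subseteq U$ of at least two variables is a *block* of $p$ if $p(\cdot\mid\mathbf w)$ is connected for some value $\mathbf w$ of $U\setminus H$ with $p(\mathbf w)>0$.

*Lemma 2:* $X$ and $Y$ are related given $Z$ if and only if some block meets both $X$ and $Y$ and avoids $Z$. The maximal blocks are the components of $p$ that have at least two variables.

*Proof:* If $X$ and $Y$ are related given $Z$, then some component $H$ of some $p(\cdot\mid\mathbf z)$ meets both. Fixing the other components does not change the distribution of $H$, so $H$ is a block.

Conversely, let $H$ be a block that avoids $Z$, with witness $\mathbf w$, and let $\mathbf z$ be the restriction of $\mathbf w$ to $Z$. Conditioning preserves splits, so $H$ lies inside one component of $p(\cdot\mid\mathbf z)$. If $H$ meets $X$ and $Y$, they are related by Theorem 1.

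The same two arguments with $Z=\emptyset$ prove the last claim. $\square$

## IV. A COMPLETE SET OF AXIOMS

In the following axioms, $x,y,u,v$ are distinct single variables, and all arguments are disjoint.

*Symmetry*
$$I(X,Y\mid Z)\Rightarrow I(Y,X\mid Z) \tag{2}$$

*Decomposition and composition*
$$I(X,Y\cup W\mid Z)\Leftrightarrow I(X,Y\mid Z)\ \&\ I(X,W\mid Z) \tag{3}$$

*Strong union*
$$I(X,Y\mid Z)\Rightarrow I(X,Y\mid Z\cup W) \tag{4}$$

*Contraction*
$$I(x,y\mid Z\cup u)\ \&\ I(x,u\mid Z)\Rightarrow I(x,y\mid Z) \tag{5}$$

*Strong contraction*
$$I(x,y\mid Z\cup u)\ \&\ I(x,y\mid Z\cup v)\ \&\ I(u,v\mid Z)\Rightarrow I(x,y\mid Z) \tag{6}$$

*Marginal transitivity*
$$I(x,y\mid\emptyset)\Rightarrow I(x,u\mid\emptyset)\ \text{ or }\ I(u,y\mid\emptyset). \tag{7}$$

Geiger and Heckerman [2] identified transitivity as the property that ties relevance to connectedness. Example (1) shows that the empty set in (7) cannot be replaced by an arbitrary set.

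*Theorem 3:* For a relation $I$ on $U$, the following are equivalent.

a) $I=I_p$ for some distribution $p$ with finite domains.

b) $I$ satisfies (2)–(7).

c) There is a family $\mathcal H$ of subsets of $U$, each of size at least two, whose maximal members are pairwise disjoint, such that

$$I(X,Y\mid Z)\iff\text{no }H\in\mathcal H\text{ meets both }X\text{ and }Y\text{ and avoids }Z. \tag{8}$$

*Proof:* Lemma 2 shows that a) implies c).

*c) implies b).* Axioms (2)–(4) are immediate from (8). Suppose that $H\in\mathcal H$ contains $x$ and $y$ and avoids $Z$. If $I(x,y\mid Z\cup u)$ holds, then $u\in H$, so $I(x,u\mid Z)$ fails. If $I(x,y\mid Z\cup v)$ holds as well, then $v\in H$, so $I(u,v\mid Z)$ fails. This proves (5) and (6). Finally, $I(x,y\mid\emptyset)$ fails exactly when $x$ and $y$ lie in the same maximal member of $\mathcal H$. These members are disjoint, which gives (7).

*b) implies c).* Let $\mathcal H$ consist of the sets $H$ of size at least two such that $I(u,v\mid U\setminus H)$ fails for all distinct $u,v\in H$. By (2) and (3), it suffices to prove (8) for single variables $x$ and $y$.

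If some $H\in\mathcal H$ contains both and avoids $Z$, then $I(x,y\mid Z)$ fails by (4). Conversely, suppose that it fails. Enlarge $Z$ to a maximal set $Z'\subseteq U\setminus\{x,y\}$ for which it still fails, and let $H=U\setminus Z'$. Then $I(x,y\mid Z'\cup u)$ holds for every $u\in H\setminus\{x,y\}$. By (5) and (2), both $I(x,u\mid Z')$ and $I(y,u\mid Z')$ fail. By (6), $I(u,v\mid Z')$ fails for distinct $u,v\in H\setminus\{x,y\}$. Thus $H\in\mathcal H$, which proves (8).

By (2) and (7), the set $U$ is partitioned into classes such that $I(x,y\mid\emptyset)$ fails exactly when $x$ and $y$ are in the same class. By (4), each member of $\mathcal H$ lies inside a class. Any two variables $u,v$ of a class $K$ lie in a member of $\mathcal H$. That member is contained in $K$, so $I(u,v\mid U\setminus K)$ fails. Hence the classes of size at least two belong to $\mathcal H$ and are its maximal members.

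*c) implies a).* We construct the maximal members of $\mathcal H$ independently of one another, and let all remaining variables be independent fair bits. For a maximal member $K$, draw independently a uniformly random $H\in\mathcal H$ with $H\subseteq K$ and two fair bits $\beta,\gamma$. For $v\in K$ set

$$v=(H,\gamma,\beta)\ \text{ if }v\in H,\qquad v=(H,\gamma,0)\ \text{ if }v\notin H.$$

Condition on a value of $Z$. If $Z$ avoids $K$, then $K$ is a component, because all its variables share $\gamma$. If $Z$ meets $K$, then $H$ and $\gamma$ are known, and every $H\in\mathcal H$ inside $K$ is possible. In this case all variables of $K$ are constant if $Z$ meets $H$. Otherwise $H$ is a component and the variables of $K\setminus H$ are constant.

Therefore the components of size at least two that occur for some value of $Z$ are exactly the members of $\mathcal H$ that avoid $Z$. By Theorem 1 and (8), $I_p=I$. $\square$

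Theorem 3 describes the irrelevance relations themselves. Consequently, every valid Boolean combination of unrelatedness statements follows from (2)–(7). For implications with a single conclusion it gives the same criterion as for stable independence [13]: a counterexample can always be taken to have just one block.

## V. STRICTLY POSITIVE DISTRIBUTIONS AND GRAPH SEPARATION

In every graph, $(x,y\mid u)$ and $(x,u\mid y)$ imply $(x,y\mid\emptyset)$. Three copies of one fair bit violate this rule. We now show that a strictly positive distribution violates no rule of this kind.

Let $p$ be strictly positive and let $\varphi=\log p$. A *difference* $\partial_v\varphi$ is a function $\varphi|_{v=i}-\varphi|_{v=j}$ with $i,j\in d(v)$. For a nonempty set $H$, we write $\partial_H\varphi$ for the result of taking one difference in each variable of $H$. The set $H$ is an *interaction* of $\varphi$ if some $\partial_H\varphi$ is not identically zero. It *survives* an assignment to some variables outside $H$ if it is still an interaction of the restricted function.

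Three facts follow directly from the definition.

- (F1) Every nonempty subset of an interaction is an interaction.
- (F2) If some $\partial_H\varphi$ depends on $w\notin H$, then $H\cup w$ is an interaction.
- (F3) Given any set of variables outside an interaction, the interaction survives some assignment to that set. A maximal interaction survives every such assignment, since its differences are constant by (F2).

For a value $\mathbf z$ of $Z$, let $G_{\mathbf z}$ be the graph on $U\setminus Z$ whose edges are the two-element interactions that survive $\mathbf z$. By (F1), each surviving interaction is a clique of $G_{\mathbf z}$. For $Z=\emptyset$ this graph is the Markov network of $p$, and in general it is a context-specific graph of the kind used for log-linear models [7].

*Lemma 4:* For strictly positive $p$, the components of $p(\cdot\mid\mathbf z)$ are the connected components of $G_{\mathbf z}$.

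*Proof:* The distribution splits over $\{S,T\}$ exactly when the restriction of $\varphi$ is a function of $S$ plus a function of $T$. In that case no edge joins $S$ to $T$. Conversely, if no edge joins them, then no difference in a variable of $S$ depends on $T$. For a fixed value $\mathbf s_0$ of $S$, the function $\varphi(\mathbf s,\mathbf t,\mathbf z)-\varphi(\mathbf s_0,\mathbf t,\mathbf z)$ is a sum of such differences. It is therefore free of $\mathbf t$, which gives the required decomposition. $\square$

Related variables are thus joined by a path in the Markov network. An arbitrary such path may contradict other statements that $p$ satisfies. In (1), the path $x,u,y$ contradicts $I_p(x,y\mid c)$. The next theorem supplies a path that contradicts none.

*Theorem 5:* Let $p$ be strictly positive, and let $x$ and $y$ be related given $Z$. Then there are distinct variables $x=v_0,v_1,\dots,v_k=y$ outside $Z$ such that every segment $\{v_i,\dots,v_j\}$ with $i<j$ is a block of $p$.

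*Proof:* Enlarge $Z$ to a maximal set given which $x$ and $y$ are related. Choose $\mathbf z$ so that they are connected in $G_{\mathbf z}$. From now on $\varphi$ denotes the restricted function on $A=U\setminus Z$. By maximality, fixing any variable of $A\setminus\{x,y\}$, at any value, disconnects $x$ from $y$.

Every edge extends to a maximal interaction. Hence there is a chain $H_1,\dots,H_m$ of maximal interactions with $x\in H_1$, $y\in H_m$, and $H_i\cap H_{i+1}\neq\emptyset$ for $i<m$. Take a shortest such chain. Then nonconsecutive members are disjoint, $x$ lies only in $H_1$, and $y$ lies only in $H_m$.

We claim that every $v\in A\setminus\{x,y\}$ lies in two members of the chain. If it lies in none, fix it arbitrarily, and all members survive by (F3). If it lies only in $H_i$, use (F1) and (F3) to fix it so that $H_i\setminus v$ survives. The other members survive because they are maximal, and consecutive members still intersect. In both cases $x$ remains connected to $y$, a contradiction.

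It follows that $A$ is partitioned into the nonempty layers

$$L_0=\{x\},\qquad L_i=H_i\cap H_{i+1}\ \ (0<i<m),\qquad L_m=\{y\},$$

and that $H_i=L_{i-1}\cup L_i$. Moreover,

$$\text{no edge of }G_{\mathbf z}\text{ joins }L_i\text{ to }L_j\text{ when }j\ge i+2. \tag{9}$$

Indeed, a maximal interaction containing such an edge could replace $H_{i+1},\dots,H_j$ and shorten the chain.

List $A$ layer by layer, in any order within each layer, and let $S$ be a segment with at least two elements. By Lemma 4, it suffices to fix $A\setminus S$ so that the graph remaining on $S$ is connected. If $S$ is contained in some $H_i$, this is possible by (F1) and (F3).

Otherwise

$$S=B\cup L_{i+1}\cup\dots\cup L_{j-1}\cup B',$$

where $j\ge i+2$, $\emptyset\ne B\subseteq L_i$, and $\emptyset\ne B'\subseteq L_j$. First fix all variables outside $L_i\cup\dots\cup L_j$ arbitrarily. The maximal interactions $H_{i+1},\dots,H_j$ survive. So the resulting function $\psi$ has nonzero differences

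$$P=\partial_{B\cup L_{i+1}}\psi,\qquad Q=\partial_{L_{j-1}\cup B'}\psi .$$

By (F1), (F2), and (9), $P$ does not depend on $L_j$, and $Q$ does not depend on $L_i$. We can therefore fix $L_i\setminus B$ so that $P$ stays nonzero and, at the same time, fix $L_j\setminus B'$ so that $Q$ stays nonzero.

Now $B\cup L_{i+1}$ and $L_{j-1}\cup B'$ survive, as do the maximal interactions $H_r$ with $i+2\le r\le j-1$. These cliques cover $S$, and consecutive ones intersect. Hence the graph on $S$ is connected. $\square$

*Theorem 6:* Let $\Sigma$ be a set of statements and let $\sigma=(X,Y\mid Z)$. The following are equivalent.

a) Every strictly positive distribution that satisfies $\Sigma$ satisfies $\sigma$.

b) In every strictly positive binary distribution that satisfies $\Sigma$, the sets $X$ and $Y$ are conditionally independent given $Z$.

c) Every undirected graph on $U$ that satisfies $\Sigma$ satisfies $\sigma$.

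*Proof:* Clearly a) implies b).

Suppose that c) fails. Some graph then satisfies $\Sigma$ and has a path from $x\in X$ to $y\in Y$ that avoids $Z$. Delete all other edges, which preserves $\Sigma$. Define $p$ on $\{0,1\}^U$ by $p\propto\exp\sum uv$, where the sum is over the edges of the path. Each $G_{\mathbf w}$ is this graph with the fixed variables removed. So $p$ satisfies $\Sigma$, by Theorem 1 and Lemma 4.

The variables of the path are independent of $Z$, and the table $p(x,y)$ is proportional to a power of the nonsingular matrix $\left(\begin{smallmatrix}1&1\\1&e\end{smallmatrix}\right)$. Thus $x$ and $y$ are dependent given $Z$, and b) fails.

Finally, suppose that a) fails for $p$. By (2) and (3), some $x\in X$ and $y\in Y$ are related given $Z$. Let $T$ be the graph on $U$ whose only edges are those of the path in Theorem 5. It violates $\sigma$. If $T$ violates a statement $(X',Y'\mid Z')$, then a segment of the path meets $X'$ and $Y'$ and avoids $Z'$. That segment is a block, so $p$ violates the statement too, by Lemma 2. Hence $T$ satisfies $\Sigma$, and c) fails. $\square$

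Pearl and Paz [14], [15] characterized separation in undirected graphs by five axioms, one of which is transitivity given an arbitrary set $Z$. This axiom is false for (1). Theorem 6 shows that it may nevertheless be used freely under positivity: a statement derived in every branch of a case analysis is a valid conclusion, and all valid conclusions arise in this way.

## VI. LIMITS OF AXIOMATIZATION UNDER POSITIVITY

One might now expect that a few more axioms characterize the irrelevance relations of strictly positive distributions. To show that they do not, we use conditioned variables to switch edges on and off.

*Definition:* A *circuit* is a graph $\Gamma$ built from three kinds of parts.

- *Gates* are vertices, some of which may be adjacent to each other.
- A *switch* $s$ is an edge $u_sv_s$ on two vertices of its own. Both ends are adjacent to each member of a specified set of gates, called the gates of $s$.
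- A *wire* is a path of length two, through a vertex of its own, that joins ends of two different switches.

There are no other vertices or edges. A strictly positive distribution on the vertices *fits* $\Gamma$ if its Markov network is a subgraph of $\Gamma$ that contains all wires.

A *series* is a path that alternates between distinct switches and wires, beginning and ending with a switch. It *conducts* if its two ends are related given all variables off the path. For a switch $s$, let $J_s$ be the array of all differences $\partial_{\{u_s,v_s\}}\varphi$, viewed as a function of the other variables. The switch is *on* where $J_s\neq0$.

*Lemma 7:* Suppose that $p$ fits $\Gamma$.

a) $J_s$ depends only on the gates of $s$.

b) If a gate $g$ of $s$ is adjacent to no other gate of $s$, then $J_s$ is a function of $g$ plus a function of the other gates of $s$.

c) A series conducts if and only if some assignment to the gates turns all its switches on.

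*Proof:* By (F1) and (F2), the differences over an edge depend only on common neighbors of its ends. For a switch these are its gates, which proves a). In the situation of b), the same facts show that the differences of $J_s$ in $g$ depend on no other gate, which gives the decomposition.

The ends of a wire edge have no common neighbor, so wire edges survive every assignment. A series is an induced path of $\Gamma$ that contains no gate. When all other variables are fixed, its ends are therefore connected exactly when all its switches are on. Now c) follows from Theorem 1 and Lemma 4. $\square$

We also need distributions with prescribed switches. Give each gate a finite domain of at least two integers, and give all other variables the domain $\{0,1\}$. For each switch $s$ choose a real function $w_s$ of its gates, in which no two nonadjacent gates form an interaction. Take $K>2\max_s\max|w_s|$ and put

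$$p\ \propto\ \exp\Big\{\sum_s u_sv_s\,w_s+K\sum_{ab}ab\Big\}. \tag{10}$$

The second sum is over the wire edges and the edges between gates and switch ends. By the choice of $K$, all these edges survive every assignment to other variables. No pair outside $\Gamma$ is an interaction. Thus $p$ fits $\Gamma$, and $s$ is on exactly where $w_s\neq0$.

A *rule of size* $k$ is any Boolean combination of at most $k$ statements. Each instance of (2)–(7) has size at most four.

*Theorem 8:* For every $k$ there is a relation that obeys all rules of size $k$ valid for strictly positive distributions, but is not the irrelevance relation of any strictly positive distribution. Here the distributions may have arbitrary finite domains.

*Proof:* Let $M=2k+3$, and call $1,\dots,M$ *colors*. Take pairwise nonadjacent gates $c_1,\dots,c_M$. For $g<h$ take a switch $s_{gh}$ with gates $c_g$ and $c_h$. For each $g$ and each color $i$ take a switch $m_{gi}$, called a *marker* of color $i$, whose only gate is $c_g$. One end of each marker, its *outer* end, has no wires. Among the remaining switch ends, join by a wire every two that belong to different switches.

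For each color $\ell$, define $p_\ell$ by (10), with all gates ranging over the colors other than $\ell$, and with

$$w_{s_{gh}}=c_g-c_h,\qquad w_{m_{gi}}=\mathbf 1[c_g=i].$$

Let $I$ be the set of statements satisfied by all of $p_1,\dots,p_M$.

*The relation $I$ obeys all valid rules of size $k$.* Let $(X,Y\mid Z)\notin I$. For some $\ell$ and $\mathbf z$, the graph $G_{\mathbf z}$ of $p_\ell$ has a path from $X$ to $Y$. Take a shortest one. An outer end cannot be an interior vertex of this path, because its only two neighbors are joined by an edge that always survives. So the path uses at most two marker edges, and their colors differ from $\ell$.

Let $\ell'$ be any color other than these. Exchanging $\ell$ and $\ell'$ maps the gate values of $p_\ell$ to those of $p_{\ell'}$. It preserves the conditions $c_g\ne c_h$, and it preserves the conditions $c_g=i$ for the markers used. Hence the same path appears in the graph of $p_{\ell'}$ for the exchanged value of $Z$. Each statement outside $I$ therefore fails in all but at most two of the $M$ distributions.

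Since $M>2k$, for any $k$ statements there is a $p_\ell$ that agrees with $I$ on all of them. So $I$ obeys every valid rule of size $k$.

*No strictly positive $p$ has $I_p=I$.* Such a $p$ would fit the circuit, since $uv$ is an edge of the Markov network exactly when $(u,v\mid U\setminus\{u,v\})$ fails. A series would conduct in $p$ exactly when it conducts in some $p_\ell$. In particular:

- The series $m_{gi},s_{gh},m_{hj}$ conducts if and only if $i\ne j$.
- A series through all the switches $s_{gh}$ does not conduct, because $M$ gates cannot take distinct values among $M-1$ colors.

Let $D_{gi}$ be the set of values of $c_g$ that turn $m_{gi}$ on in $p$. It is nonempty by the first property. Fix $g<h$, and use Lemma 7 to write $J_{s_{gh}}=A(c_g)-B(c_h)$. This function vanishes on $D_{gi}\times D_{hi}$. So $A$ on $D_{gi}$ and $B$ on $D_{hi}$ are equal to a common constant $A_i$.

On $D_{gi}\times D_{hj}$ the function therefore has the constant value $A_i-A_j$. For $i\neq j$ this value is nonzero, again by the first property. Choosing $c_g\in D_{gg}$ for every $g$ now turns on all the switches $s_{gh}$, which contradicts the second property. $\square$

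The same circuits determine the cost of checking an expert's answers. A *list of judgments* consists of a set $U$ and some statements on $U$, each of which is asserted or denied. It is *consistent* for a class of distributions if some member of the class satisfies all the asserted statements and none of the denied ones. The finite domains are not prescribed unless the class is binary.

*Theorem 9:* Deciding whether a list of judgments is consistent is

a) NP-complete for the class of all distributions;

b) NP-complete for strictly positive distributions if exactly one statement is denied;

c) NEXP-complete for strictly positive distributions, and also for strictly positive binary distributions, if any number of statements may be denied.

The proof is in the Appendix. Since NP $\neq$ NEXP, the gap between a) and c) does not rest on an unproved assumption.

## VII. SUMMARY

Over finite domains, conditional relatedness in the sense of Geiger and Heckerman is characterized by six axioms. Under strict positivity, the implications among unrelatedness statements are exactly those of graph separation. The full logic of strictly positive distributions has no axiomatization by rules of bounded size, and its consistency problem is NEXP-complete. The proof of Theorem 8 uses gates with many values, and we leave open whether it has an analogue for binary variables.

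## APPENDIX

We prove the three parts of Theorem 9 in turn.

*Proof of a):* Suppose that $p$ agrees with the list. Keep its maximal blocks, together with one witnessing block for each denied statement. The relation that this family defines by (8) also agrees with the list. Conversely, every family as in Theorem 3c) comes from a distribution. Such families are therefore certificates of polynomial size.

For hardness, take a Boolean formula in conjunctive normal form. Let $U$ consist of $x$, $y$, and one variable for each literal. Assert $(\lambda,\bar\lambda\mid\emptyset)$ for each complementary pair of literals, assert $(x,y\mid C)$ for each clause $C$, and deny $(x,y\mid\emptyset)$.

If the list is consistent, some block contains $x$ and $y$. This block meets every clause and contains no complementary pair, so the formula is satisfiable. Conversely, given a satisfying assignment, apply Theorem 3 to the family whose only member consists of $x$, $y$, and the true literals. $\square$

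*Proof of b):* By Theorem 6, the list is consistent exactly when some graph agrees with it, so the problem is in NP.

For hardness, take a graph $\Gamma$ on $U$ with two distinguished vertices $x$ and $y$. Assert $(u,v\mid U\setminus\{u,v\})$ for each nonadjacent pair, assert $(x,y\mid w)$ for each vertex $w\notin\{x,y\}$, and deny $(x,y\mid\emptyset)$. A graph that agrees with this list is a subgraph of $\Gamma$ with a path from $x$ to $y$ through every vertex. Conversely, such a path agrees with the list. Deciding whether it exists is the NP-complete Hamiltonian path problem with given ends. $\square$

*Proof of c), upper bound:* By Theorem 1 and Lemma 4, a denied statement is witnessed by a value $\mathbf z$ and a path in $G_{\mathbf z}$. Each edge of the path is witnessed by four points at which the alternating sum of $\varphi$ is nonzero. Restrict each domain to the values used in these witnesses, keeping at least one value. This preserves the witnesses and adds no edge to any $G_{\mathbf z}$. Hence domains of polynomial size suffice. In the binary case no restriction is needed.

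Guess the domains and the witnesses. For each asserted statement $(X,Y\mid Z)$ and each $\mathbf z$, guess also a partition of $U\setminus Z$ with $X$ and $Y$ on different sides. Requiring that no edge of $G_{\mathbf z}$ cross this partition gives homogeneous linear equations in the values of $\varphi$. The witnesses require certain linear forms to be nonzero.

A real vector space is not a finite union of proper subspaces. So a solution exists exactly when none of these forms lies in the span of the equations. Gaussian elimination checks this in exponential time, and every solution gives a strictly positive distribution $p\propto e^{\varphi}$.

*Proof of c), lower bound:* We reduce from the truth problem for dependency quantified Boolean formulas, which is NEXP-complete [16]. An instance consists of a Boolean formula $\Psi(x_1,\dots,x_a,y_1,\dots,y_b)$ and sets $D_1,\dots,D_b\subseteq\{x_1,\dots,x_a\}$. It is true if there are Boolean functions $f_j$ of $D_j$ such that $\Psi$ holds for all $x$ when each $y_j$ is replaced by $f_j$. We may assume that $\Psi$ is in conjunctive normal form, by adding for each subformula a variable $y_j$ that may depend on all the $x_i$.

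Build a circuit with gates $t,x_1,\dots,x_a,y_1,\dots,y_b$. The gates $t,x_1,\dots,x_a$ are pairwise adjacent, and no $y_j$ is adjacent to another gate. For each gate $g$ and each $\varepsilon\in\{0,1\}$, take a switch $[g,\varepsilon]$ whose only gate is $g$. For each $j$, take a switch $s_j$ with gates $D_j\cup\{t,y_j\}$. Include all possible wires, so that every nonempty set of switches can be arranged in a series, and fix such an arrangement for each set used below.

The list of judgments expresses the following conditions.

1. The distribution fits the circuit.
2. Each switch $[g,\varepsilon]$ conducts.
3. For each $j$, the series $[t,1],s_j,[y_j,1]$ conducts, and the series $[t,1],s_j,[y_j,0]$ does not.
4. For each clause, the following series does not conduct: $[t,0]$, all the $s_j$, and the switches $[g,\varepsilon]$ for which $g=\varepsilon$ falsifies a literal of the clause.

Condition 1 is expressed by asserting $(u,v\mid U\setminus\{u,v\})$ for nonadjacent pairs and denying it for wire edges. Each requirement on a series is one further judgment. The list can thus be written in polynomial time.

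Suppose that the instance is true. Use (10) with binary gates and

$$w_{[g,\varepsilon]}=\mathbf 1[g=\varepsilon],\qquad w_{s_j}=y_j+\max(t,f_j)-1.$$

In $w_{s_j}$ the gate $y_j$ interacts with no other gate, so the distribution fits the circuit. The switch $s_j$ is on exactly when $y_j=\max(t,f_j)$. Conditions 2 and 3 follow at once. When $t=0$ and all the $s_j$ are on, we have $y_j=f_j$ for all $j$, so no clause is falsified. This gives condition 4. The list is therefore consistent for strictly positive binary distributions.

Conversely, suppose that a strictly positive distribution with arbitrary finite domains agrees with the list. For each gate $g$ and each $\varepsilon$, choose a value $g^\varepsilon$ that turns $[g,\varepsilon]$ on. In particular, take $y_j^1$ from an assignment that turns on the first series of condition 3.

Replacing $y_j^1$ by $y_j^0$ in that assignment must turn $s_j$ off, since otherwise the second series would conduct. By Lemma 7,

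$$J_{s_j}=A_j(t,D_j)+B_j(y_j),$$

and so $B_j(y_j^0)\ne B_j(y_j^1)$. Consequently, for *every* value of $t$ and $D_j$, at least one of $y_j^0$ and $y_j^1$ turns $s_j$ on.

For $\xi\in\{0,1\}^a$, set $t=t^0$ and $x_i=x_i^{\xi_i}$. Let $f_j(\xi)$ be the least $\varepsilon$ for which $y_j^\varepsilon$ turns $s_j$ on. By Lemma 7a), $f_j$ depends only on the coordinates in $D_j$. If $(\xi,f(\xi))$ falsified a clause, then setting each $y_j=y_j^{f_j(\xi)}$ would turn on the whole series of condition 4 for that clause. This is impossible, so the instance is true.

The one reduction therefore proves hardness for both classes. $\square$
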